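\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Prb}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\WD}{\mathrm{WD}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dx}[1]{\;\mathrm{d}#1}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\eagg}{e_{\mathrm{jmpagg}}}
\newcommand{\ecut}{e_{\mathrm{jmpcut}}}
\newcommand{\etr}{e_{\mathrm{trunc}}}
\newcommand{\esm}{e_{\mathrm{small}}}

\begin{document}
\title{A Short Proof of Formal Error Bounds for the Discretized M/G/1 Workload Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Error Bounds for the Discretized M/G/1 Workload Process}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of the Wasserstein error bound of Michel and
Siegle for finite-state approximations of two queues: the M/G/1 workload
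process with finite mean job size, and the queue with spectrally negative
compound Poisson input. The transition matrices and the error bound are both
read off from the formula which expresses the workload as a maximum.
The bound as originally stated can fail if the jumps are much smaller than the
grid width. We prove it for all parameters with one additional term. This term
vanishes, and the original bound is recovered exactly, whenever the grid width
is at most a median of the jump size. For the M/G/1 queue, the original bound
also holds for all job size distributions with finite mean if the expected
number of arrivals per time step is at most $1.25$.
\end{abstract}

\section{Introduction}

The transient distribution of a queue with continuous state space is rarely
available in closed form. Michel and Siegle \cite{ms} approximate it by a finite
Markov chain, using the same step size $\Delta$ in space and time. Their main
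result bounds the growth of the Wasserstein error in one step by the sum of
three explicit terms. These account for averaging over the grid intervals, for
discarding steps with several jumps, and for truncating the state space.

Such a bound is meant to certify a computation, for instance of the expected
backlog of a server after a burst of traffic. Its proof should therefore be easy
to check, and its range of validity should be known. We give a proof based on
one elementary fact: a maximum moves no further than its entries do.

\subsection{Literature review}

The closest work is \cite{ms}, from which we take the models, the approximating
chain and the three error terms. The argument given there has three parts.
The transition matrix is obtained from conditional distribution functions; in
the M/G/1 case, this involves the law of the idle time and an auxiliary workload
which may become negative. The propagation of an existing error is controlled by
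coupling two whole trajectories and following their distance through the
possible situations at zero. Finally, the new error of a step is estimated by
transporting several pieces of probability mass, a part which is partly
informal. We know of no other proof of this bound. Earlier approximations with
formal guarantees include \cite{sa}, for discrete-time processes with transition
densities, and \cite{sma}, for pure jump processes.

Separating the propagated error from the new error is standard in the
perturbation theory of Markov chains. Rudolf and Schweizer
\cite[Theorem~3.1]{rs} do this in the Wasserstein distance, with the one-step
error as an input to their bound. Michel \cite{michel} treats aggregations of
finite-state chains by means of Lipschitz test functions and coarse Ricci
curvature. We use the same separation, and test functions as well, but no
theorem from these papers.

The representation of the workload as a maximum is classical
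\cite{reich,dm}, and so is the Lipschitz continuity which follows from it
\cite[Chapter~13]{whitt}. In \cite{ms}, an equivalent formula defines the queue
but is not used in the estimates.

\subsection{Our contribution}

The maximum formula replaces the coupling of trajectories by a one-line
observation, and it gives the transition matrices without any analysis of idle
times. The transport arguments are replaced by a single identity, which reduces
the theorem for both queues to bounding the mean of one random variable.
As in \cite{ms}, we then distinguish by the number of jumps. The proof of the
bound consists of Lemma~\ref{lem:max} and Section~\ref{ssec:bounds}.

The statement in \cite{ms} needs a correction, as it is false for some
parameters. A discarded step loses the drift as well as the jumps, and very
small jumps do not pay for the lost drift. Theorem~\ref{thm:main} therefore has a
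fourth term and needs no additional assumption. This term is zero if the jump
size $B$ satisfies $\Ex{\min\{B,\Delta\}}\ge\Delta/2$, which is true for every
fixed $B$ once $\Delta$ is small, and in all examples of \cite{ms}.
Section~\ref{ssec:refined} derives the sharper and the accumulated versions of
the bound. Section~\ref{sec:small} contains counterexamples to the original
statement. It also determines, for M/G/1 grids with at least two intervals, the
exact range of arrival rates for which that statement holds for all job size
distributions with finite mean.

\section{Preliminaries}

We write $x^+=\max\{x,0\}$, $\mu(f)=\int f\,\mathrm{d}\mu$, and
$\Ex{V;A}=\Ex{V\mathbf{1}_A}$.

\subsection{L\'evy-driven queues}

Let $N_t$ be a Poisson process with rate $\lambda>0$. Independently of it, let
$B_1,B_2,\dots$ be iid copies of a random variable $B>0$ with distribution
function $F_B$, and put $S_t=B_1+\dots+B_{N_t}$. The net input and the workload
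are
\[
  X_t=\sigma(S_t-t),\qquad
  Q_t=\max\Big\{Q_0+X_t,\ \sup_{0\le s\le t}(X_t-X_s)\Big\},
\]
where $Q_0\ge0$ is independent of $X$. The sign $\sigma=1$ gives the M/G/1
queue, for which we assume $\Ex{B}<\infty$. The sign $\sigma=-1$ gives the
spectrally negative queue, for which $B$ may have infinite mean. As in
\cite{ms}, time is scaled so that the speed is $1$. The process $Q_t$ is Markov,
and $\mu_t$ denotes its law.

Fix $\Delta>0$. Abbreviate $N=N_\Delta$ and $S=S_\Delta$, and let
\[
  q_0=e^{-\lambda\Delta},\qquad q_1=\lambda\Delta e^{-\lambda\Delta},\qquad
  q_2=1-q_0-q_1
\]
be the probabilities of $N=0$, $N=1$ and $N\ge2$. One time step of the queue is
the random map
\begin{equation}\label{eq:max}
  \Phi(x)=\max\Big\{x+X_\Delta,\ \sup_{0\le s\le\Delta}(X_\Delta-X_s)\Big\},
  \qquad x\ge0 .
\end{equation}

\begin{lemma}\label{lem:max}
The map $\Phi$ is $1$-Lipschitz. Moreover,
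\[
  \Phi(x)=x+\sigma(J-m)\qquad\text{for some } J\in[0,S],
\]
where $m=\min\{x,\Delta\}$ if $\sigma=1$ and $m=\Delta$ if $\sigma=-1$.
\end{lemma}

\begin{proof}
Only the first entry of \eqref{eq:max} depends on $x$, and it is $1$-Lipschitz.
If the jumps are deleted, the maximum equals $(x-\sigma\Delta)^+=x-\sigma m$.
Restoring them moves every entry in direction $\sigma$ by an amount in $[0,S]$,
so the same is true of the maximum. \qed
\end{proof}

\subsection{The Wasserstein distance}

For laws $\mu,\nu$ on $\mathbb{R}$ with finite means and distribution functions
$F_\mu,F_\nu$, the Wasserstein distance satisfies
\begin{equation}\label{eq:dual}
  \WD(\mu,\nu)=\int_{\mathbb{R}}|F_\mu-F_\nu|\dx{y}
  =\sup_{f\ 1\text{-Lipschitz}}\big(\mu(f)-\nu(f)\big).
\end{equation}
The first equality is due to Vallender \cite{vallender}. The second, a case of
Kantorovich--Rubinstein duality, follows from
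$\mu(f)-\nu(f)=\int f'\,(F_\nu-F_\mu)\dx{y}$ by taking for $f'$ the sign of
$F_\nu-F_\mu$.

We assume that $\mu_0$ has a finite mean, since otherwise the initial error is
infinite. By Lemma~\ref{lem:max}, every $\mu_{k\Delta}$ then has a finite mean.

\section{Discretization with Formal Error Bounds}

We recall the chain of \cite{ms}. Let $M=M_\Delta\Delta$ with an integer
$M_\Delta\ge1$, and divide $[0,M]$ into the cells $C_0=\{0\}$ and
$C_i=((i-1)\Delta,i\Delta]$ for $1\le i\le M_\Delta$. Let $U_i$ be uniform on
$C_i$ and independent of the input; in particular, $U_0=0$. The states are the
indices of the cells, with $0$ omitted in the spectrally negative model.
One step from state $i$ is as follows:
\begin{quote}
If $N\le1$ and $\Phi(U_i)\le M$, move to the cell containing $\Phi(U_i)$.
Otherwise, stay in $i$.
\end{quote}
The transition matrix $P$ thus arises from
$\check P(i,j)=\Prb{N\le1,\ \Phi(U_i)\in C_j}$ by adding the missing mass of
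each row to the diagonal. For an arbitrary initial distribution $p_0$, put
$p_k^{\mathsf T}=p_0^{\mathsf T}P^k$. The approximation of $\mu_{k\Delta}$ and its
error are
\[
  \tmu_k=\sum_i p_k(i)\,\mathrm{Law}(U_i),\qquad
  W_k=\WD(\mu_{k\Delta},\tmu_k).
\]

\subsection{Transition matrices of the discretized models}

The error bound needs only the rule above. Here we check that this rule yields
the explicit matrices of \cite[Sections~3.1 and~3.2]{ms}. Given $N=1$, the jump
time $\tau$ is uniform on $(0,\Delta)$. Splitting the supremum in \eqref{eq:max}
at $s=\tau$ gives
\begin{equation}\label{eq:onejump}
  \Phi(x)=\begin{cases}
    \big(\max\{x,\tau\}+B_1-\Delta\big)^+ & \text{if }\sigma=1,\\
    \max\{x+\Delta-B_1,\ \Delta-\tau\} & \text{if }\sigma=-1.
  \end{cases}
\end{equation}
Write $G(s)=F_B(s+\Delta)-F_B(s)$.

\subsubsection{M/G/1 model}
Let $V=\max\{U_i,\tau\}>0$. By \eqref{eq:onejump}, one jump leads to $C_j$ with
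probability $\Ex{G(j\Delta-V)}$, also for $j=0$. The variable $V$ is uniform on
$C_1$ if $i=0$, has density $2v/\Delta^2$ on $C_1$ if $i=1$, and equals $U_i$
if $i\ge2$. Hence
\[
  \check P(i,j)=q_0\ind{j=(i-1)^+}+\lambda q_0\cdot
  \begin{cases}
    \int_{(j-1)\Delta}^{j\Delta}G(s)\dx{s} & \text{if } i=0,\\[3pt]
    \frac{2}{\Delta}\int_{(j-1)\Delta}^{j\Delta}(j\Delta-s)G(s)\dx{s}
      & \text{if } i=1,\\[3pt]
    \int_{(j-i)\Delta}^{(j-i+1)\Delta}G(s)\dx{s} & \text{if } i\ge2.
  \end{cases}
\]

\subsubsection{Spectrally negative model}
Since $\Delta-\tau\in C_1$, one jump leads to $C_1$ if $B_1\ge U_i$, and to
$C_j$ with $j\ge2$ if $U_i-(j-1)\Delta\le B_1<U_i-(j-2)\Delta$. As $U_i$ has a
density, the endpoints do not matter, and
\[
  \check P(i,j)=q_0\ind{j=i+1}+\lambda q_0\cdot
  \begin{cases}
    \int_{(i-1)\Delta}^{i\Delta}(1-F_B(s))\dx{s} & \text{if } j=1,\\[3pt]
    \int_{(i-j)\Delta}^{(i-j+1)\Delta}G(s)\dx{s} & \text{if } j\ge2.
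  \end{cases}
\]

\subsection{Error bounds}\label{ssec:bounds}

The three error terms of \cite[Section~3.3]{ms} are $\eagg=q_1\Delta$ and
\begin{align*}
  \ecut&=\begin{cases}
    \lambda\Delta(1-q_0)\Ex{B} & \text{if }\sigma=1,\\
    \min\big\{\lambda\Delta(1-q_0)\Ex{B},\ q_2(M+\Delta)\big\}
      & \text{if }\sigma=-1,
  \end{cases}\\
  \etr(i)&=\begin{cases}
    q_1\,\Ex{B;\,B>M-i\Delta} & \text{if }\sigma=1,\\
    q_0\Delta\,\ind{i=M_\Delta} & \text{if }\sigma=-1.
  \end{cases}
\end{align*}
The fourth term is
\[
  \esm=q_2\,(\Delta-2\gamma)^+,\qquad\text{where }\gamma=\Ex{\min\{B,\Delta\}}.
\]

\begin{theorem}\label{thm:main}
In both models, and for every $k\ge0$,
\begin{equation}\label{eq:main}
  W_{k+1}\le W_k+\eagg+\ecut+\sum_i p_k(i)\,\etr(i)+\esm .
\end{equation}
If $\gamma\ge\Delta/2$, and in particular if $\Prb{B\ge\Delta}\ge1/2$, then
$\esm=0$ and \eqref{eq:main} is the bound stated in \cite{ms}.
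\end{theorem}

The last assertion is clear from $\gamma\ge\Delta\,\Prb{B\ge\Delta}$. We now
prove \eqref{eq:main}.

\subsubsection{Error carried over from earlier steps}
Let $Z\sim\tmu_k$ be independent of the input, and let $Y=\Phi(Z)$. Fix a
$1$-Lipschitz function $f$, and let $\bar f(y)=\Ex{f(U_i)}$ for $y\in C_i$ be
its average over the cells. Define
\[
  R=\begin{cases}
    f(Y)-\bar f(Y) & \text{if } N\le1\text{ and }Y\le M,\\
    f(Y)-\bar f(Z) & \text{otherwise.}
  \end{cases}
\]
The rule of the chain says that $\tmu_{k+1}(f)=\Ex{f(Y)-R}$. The function
$g(x)=\Ex{f(\Phi(x))}$ is $1$-Lipschitz by Lemma~\ref{lem:max}, and it satisfies
$\mu_{k\Delta}(g)=\mu_{(k+1)\Delta}(f)$ and $\tmu_k(g)=\Ex{f(Y)}$. Therefore
\begin{equation}\label{eq:identity}
  \mu_{(k+1)\Delta}(f)-\tmu_{k+1}(f)
  =\mu_{k\Delta}(g)-\tmu_k(g)+\Ex{R}\le W_k+\Ex{R}.
\end{equation}

\subsubsection{Error caused by at most one jump}
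Condition on $Z\in C_i$, and let $c$ be the midpoint of $C_i$. The mean distance
from $y$ to a uniform point of a cell is at most $\Delta/2$ if $y$ lies in that
cell. It is the distance to the midpoint if $y$ lies outside. Thus, on
$\{N\le1\}$,
\begin{equation}\label{eq:R}
  R\le\Delta/2\ \text{ if }Y\le M,\qquad R\le Y-c\ \text{ if }Y>M .
\end{equation}
We show that the conditional value of $\Ex{R;N\le1}$ is at most
$\eagg+\etr(i)$.

If $\sigma=-1$ and $i=M_\Delta$, then $Y\le Z+\Delta$, so both bounds in
\eqref{eq:R} are at most $Z+\Delta-c$. This has mean $\Delta$ and is independent
of $N$. We obtain $(q_0+q_1)\Delta=\etr(i)+\eagg$.

In all other cases, $Y$ is uniform on a cell given $N=0$, so this event
contributes nothing. Given $N=1$, the value $Y$ can exceed $M$ only if
$\sigma=1$. In that model $Y\le(Z-\Delta)^++B_1\le c+B_1$, so $Y>M$ implies
$R\le B_1$ and $B_1>M-i\Delta$. We obtain at most $q_1\Delta/2+\etr(i)$.

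\subsubsection{Error caused by two or more jumps}
As $Z$ is independent of $N$ and $\Ex{\bar f(Z)}=\Ex{f(Z)}$, we have
$\Ex{R;N\ge2}\le\Ex{|Y-Z|;N\ge2}$. On $\{N\ge2\}$, Lemma~\ref{lem:max} gives,
with $m\in[0,\Delta]$ depending only on $Z$,
\begin{align*}
  |Y-Z|&\le\max\{m,S-m\}=S+m-\min\{S,2m\}\\
  &\le S+m-\frac{m}{\Delta}\big(\min\{B_1,\Delta\}+\min\{B_2,\Delta\}\big).
\end{align*}
The last step holds because the subtracted term is at most $B_1+B_2$ and at
most $2m$. Given $Z$ and $N$, the right-hand side has mean at most
$N\Ex{B}+(\Delta-2\gamma)^+$, and $\Ex{N;N\ge2}=\lambda\Delta(1-q_0)$.
If $\sigma=-1$, we also have $|Y-Z|\le M+\Delta$, because both points lie in
$[0,M+\Delta]$. In either model, $\Ex{R;N\ge2}\le\ecut+\esm$.

Inserting the two estimates into \eqref{eq:identity} and taking the supremum
over $f$ proves Theorem~\ref{thm:main}. \qed

\subsection{Refined and accumulated error bounds}\label{ssec:refined}

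In the experiments of \cite[Section~4]{ms}, the factor $\Delta$ in $\eagg$ is
replaced by a computed distance. The mass beyond $M$ can be included in this
computation or left out, and our proof covers both choices. Condition on $N=1$
in the step from $k$ to $k+1$. Let $\nu$ be the law of $Y$, and let
$\widetilde\nu$ be the law of a uniform point in the next cell of the chain. Let
$F$ be the distribution function of $\nu$, let $\bar F$ be its linear
interpolation between $0,\Delta,\dots,M$, and put
$w=\int_0^M|F-\bar F|\dx{y}$.

\begin{corollary}\label{cor:refined}
In \eqref{eq:main}, $\eagg$ may be replaced by $q_1\WD(\nu,\widetilde\nu)$.
It may also be replaced by $q_1w$ if $\sigma=1$, and by
$q_1\big(w+\Delta\,\Prb{B<\Delta}p_k(M_\Delta)\big)$ if $\sigma=-1$.
\end{corollary}

\begin{proof}
Only the estimate for $N=1$ changes. The first claim follows from
$\Ex{R;N=1}=q_1(\nu(f)-\widetilde\nu(f))$. For the second, $F$ and $\bar F$ agree
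at $0$ and $M$, so integration by parts gives
\[
  \Ex{R;N=1,Y\le M}=q_1\int_0^M f'\,(\bar F-F)\dx{y}\le q_1w .
\]
If $\sigma=1$, the event $\{N=1,Y>M\}$ is already paid for by $\etr$.
If $\sigma=-1$, it requires $Z\in C_{M_\Delta}$ and $B_1<\Delta$ by
\eqref{eq:onejump}, and we use $R\le Z+\Delta-c$ as before. \qed
\end{proof}

Next, we sum over the steps up to time $t=k\Delta$. We have
$\eagg+\esm\le(q_1+q_2)\Delta\le\lambda\Delta^2$. Since
$1-q_0\le\lambda\Delta$ and $q_2\le(\lambda\Delta)^2/2$, we also have
$\ecut\le\lambda^2\Delta^2K$, where $K=\Ex{B}$ if $\sigma=1$ and
$K=\min\{\Ex{B},(M+\Delta)/2\}$ if $\sigma=-1$. Hence, for all parameters,
\[
  W_k\le W_0+\lambda t\,(1+\lambda K)\,\Delta+T,\qquad
  T=\sum_{l<k}\sum_i p_l(i)\,\etr(i).
\]
So the first-order rate in $\Delta$ found in \cite{ms}, up to truncation, is not
affected by the correction. If $\mu_0$ is supported on $[0,M]$ and $p_0$ lists
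its cell masses, then $W_0\le\Delta/2$. (For $\sigma=-1$, an atom at $0$ is
assigned to state $1$.)

The term $T$ tends to $0$ as $M\to\infty$ if $\tmu_0$ is supported on a fixed
interval $[0,L]$. For $\sigma=-1$, the chain rises by at most one cell per step,
so $T=0$ once $M\ge L+t$. For $\sigma=1$, a step raises $i\Delta$ by at most
$S+N\Delta$. Thus $T\le\lambda t\,\Ex{B;\,B+L+S_t+\Delta N_t>M}$, with $B$
independent of the input, and dominated convergence applies.

\section{Examples with Small Jumps}\label{sec:small}

By the \emph{original bound} we mean \eqref{eq:main} without $\esm$. The three
examples in \cite{ms} have uniform, Erlang and Pareto jump sizes, and all satisfy
$\Prb{B\ge\Delta}\ge1/2$. The spectrally negative one has $\Prb{B<\Delta}=0$.
The error formulas used for these examples are therefore justified by
Theorem~\ref{thm:main} and Corollary~\ref{cor:refined}. For smaller jumps, the
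situation is as follows.

\begin{proposition}\label{prop:range}
Fix $\lambda$, $\Delta$ and $M$.
\begin{enumerate}
\item[(a)] In the spectrally negative model, the original bound fails for some
  jump size distribution and initial law. It still fails if $\theta\esm$ is
  added, for any constant $\theta<1$.
\item[(b)] In the M/G/1 model, the original bound holds for all job size
  distributions with finite mean and all initial laws if $q_2\le q_1$, that is,
  if $\lambda\Delta$ is at most the positive root $1.256\ldots$ of $e^x=1+2x$.
  For $M\ge2\Delta$, this condition is also necessary.
\end{enumerate}
\end{proposition}

\begin{proof}
In both counterexamples, $B$ is a constant $\varepsilon$ and $\mu_0=\tmu_0$, so
that $W_0=0$. By \eqref{eq:dual}, $W_1$ is at least the distance between the
means of $\mu_\Delta$ and $\tmu_1$.

(a) Start uniformly on $C_{M_\Delta}$. By Lemma~\ref{lem:max}, $\mu_\Delta$ has
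mean at least $M+\Delta/2-\lambda\Delta\varepsilon$, whereas $\tmu_1$ has mean
at most $M-\Delta/2$. Thus $W_1\ge\Delta-\lambda\Delta\varepsilon$. As
$\varepsilon\to0$, the three original terms add up to $(1-q_2)\Delta$ in the
limit, and $\esm\to q_2\Delta$.

(b) For necessity, start uniformly on $C_2$. Then $\mu_\Delta$ has mean
$\Delta/2+\lambda\Delta\varepsilon$. The chain stays in state $2$ with
probability at least $q_2$ and cannot reach state $0$ in this step, so $\tmu_1$
has mean at least $\Delta/2+q_2\Delta$. Thus
$W_1\ge q_2\Delta-\lambda\Delta\varepsilon$, while the original bound tends to
$q_1\Delta$ as $\varepsilon\to0$.

For sufficiency, let $h=f-\bar f$ on $[0,M]$ and $h=0$ elsewhere. Then
$|h|\le\Delta/2$, and $h$ has mean zero on every cell. Given $N=1$, $Z\in C_i$
and $B_1=b$, we claim that $h(Y)$ has mean at most $\min\{b,\Delta\}$. This is
clear for $b\ge\Delta$, so let $b<\Delta$ and use \eqref{eq:onejump}.
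If $i\ge2$, then $Y$ is uniform on $C_{i-1}+b$, which differs from $C_{i-1}$ in
two intervals of length $b$. If $i\le1$, then $Y=0$ except with probability at
most $2b/\Delta$. In both cases, the mean is at most
$(2b/\Delta)(\Delta/2)=b$. Hence $\Ex{R;N=1,Y\le M}\le q_1\gamma$, and $\eagg$
can be replaced by $q_1\gamma$ in \eqref{eq:main}. If $q_2\le q_1$, then
$q_1\gamma+\esm\le q_1\gamma+q_1(\Delta-\gamma)=\eagg$. \qed
\end{proof}

For a numerical instance, take the M/G/1 queue with $\Delta=1$, $\lambda=2$,
$M=10$ and $B=0.01$, started uniformly on $(1,2]$. The error after one step
exceeds $0.57$, while the original bound is less than $0.29$.

\section{Conclusion}

We derived the transition matrices and the error bound of \cite{ms} from the
maximum formula \eqref{eq:max} and the identity in \eqref{eq:identity}.
The original bound holds unchanged in both models if
$\Ex{\min\{B,\Delta\}}\ge\Delta/2$, and in the M/G/1 model also if
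$\lambda\Delta\le1.25$. Adding $\esm$ makes it valid for all parameters.
An implementation can do this at the cost of one more integral of $F_B$, since
$\gamma=\int_0^\Delta(1-F_B(s))\dx{s}$.

\begin{thebibliography}{9}

\bibitem{dm}
D\k{e}bicki, K., Mandjes, M.: Queues and L\'evy Fluctuation Theory.
Springer (2015)

\bibitem{michel}
Michel, F.: Wasserstein error bounds for aggregations of continuous-time Markov
chains. arXiv:2512.16634 (2025)

\bibitem{ms}
Michel, F., Siegle, M.: Formal approximations of the transient distributions of
the M/G/1 workload process. arXiv:2504.01193 (2025)

\bibitem{reich}
Reich, E.: On the integrodifferential equation of Tak\'acs.~I. Annals of
Mathematical Statistics \textbf{29}(2), 563--570 (1958)

\bibitem{rs}
Rudolf, D., Schweizer, N.: Perturbation theory for Markov chains via Wasserstein
distance. Bernoulli \textbf{24}(4A), 2610--2639 (2018). arXiv:1503.04123

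\bibitem{sa}
Soudjani, S.E.Z., Abate, A.: Precise approximations of the probability
distribution of a Markov process in time: An application to probabilistic
invariance. In: TACAS 2014, pp. 547--561. Springer (2014)

\bibitem{sma}
Soudjani, S.E.Z., Majumdar, R., Abate, A.: Safety verification of
continuous-space pure jump Markov processes. In: TACAS 2016, pp. 147--163.
Springer (2016)

\bibitem{vallender}
Vallender, S.S.: Calculation of the Wasserstein distance between probability
distributions on the line. Theory of Probability and Its Applications
\textbf{18}(4), 784--786 (1974)

\bibitem{whitt}
Whitt, W.: Stochastic-Process Limits. Springer (2002)

\end{thebibliography}
\end{document}
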